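\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\allowdisplaybreaks

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\pb}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\argsup}{\mathop{\rm argsup}\limits}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On the Exact Rate of the Brownian Approximation\\
of Change-Point Limiting Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dachian proved that the Poisson type limiting likelihood ratio of change-point
models, suitably rescaled, converges in the Skorohod space to the Brownian type
one as its parameter $\rho$ tends to zero. We show that the Prokhorov distance
between the two processes equals $\sqrt\rho+O\bigl(\rho\ln(1/\rho)\bigr)$, and
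that no continuous process gives an asymptotically better approximation. We
then consider an arbitrary positive likelihood ratio of L\'evy type and express
its distance to the Brownian one, up to absolute constants, through its L\'evy
measure. For the compound Poisson likelihood ratio with Gaussian jumps we also
find the exact constant. Some examples conclude the paper.
\end{abstract}

\section{Introduction}

When the unknown parameter is the position of a discontinuity, the limit of the
normalized likelihood ratio depends on the nature of the observations. The limit
obtained in Gaussian white noise is the most tractable one, and it is often used
in place of the others. This paper measures the error of such a replacement.
We begin by recalling the processes involved.

For $\rho>0$, the Poisson type likelihood ratio $Z_\rho$ is given by
$$
\ln Z_\rho(t)=\rho\,\Pi_+(t)-t,\qquad \ln Z_\rho(-t)=-\rho\,\Pi_-(t)+t,
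\qquad t\geq0,
$$
the Poisson processes $\Pi_+$ and $\Pi_-$ being independent, of rates
$1/(e^\rho-1)$ and $1/(1-e^{-\rho})$. The Brownian type likelihood ratio is
$$
Z_0(t)=e^{B(t)},\qquad B(t)=W(t)-|t|/2,\qquad t\in\RR,
$$
with a two-sided standard Wiener process $W$. For $\rho\geq0$, the variables
$$
\zeta_\rho=\frac{\int_\RR t\,Z_\rho(t)\,dt}{\int_\RR Z_\rho(t)\,dt}
\quad\text{and}\quad\xi_\rho=\argsup_{t\in\RR}Z_\rho(t)
$$
describe the limiting errors of the Bayesian and maximum likelihood estimators.
In the following three models, the limits are given up to a linear change of
time.

\bigskip\noindent
\textbf{Model 1.} The shift of a density having a jump between two positive
values $a$ and $b$ is estimated from an i.i.d.\ sample. The limit is $Z_\rho$
with $\rho=|\ln(a/b)|$ (Ibragimov and Khasminskii~\cite[Chapter~5]{IKh}). A jump
in the intensity of a Poisson process leads to the same limit
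(Kutoyants~\cite[Chapter~5]{Kut}).

\bigskip\noindent
\textbf{Model 2.} The shift of a discontinuous signal is estimated in a small
white noise. The limit is $Z_0$ (see~\cite[Chapter~7]{IKh}). Here
$\eb\xi_0^2=26$ (Terent'yev~\cite{Ter}) and $\eb\zeta_0^2=16\,\zeta(3)$, where
$\zeta(3)=\sum n^{-3}$ (Rubin and Song~\cite{RS}).

\bigskip\noindent
\textbf{Model 3.} The threshold of a two-phase regression with noise density $f$
and jump size $\gamma$ is estimated. The logarithm of the limit is a two-sided
compound Poisson process with jumps $\ln\bigl(f(e\pm\gamma)/f(e)\bigr)$, where
the variable $e$ has density $f$ (see Dachian and Negri~\cite{DN}). For standard
normal noise the jumps have the law $\mathcal N(-\gamma^2/2,\gamma^2)$. We write
$G_\gamma$ for this Gaussian version, with jumps arriving at rate $\gamma^{-2}$.

\bigskip

Put $X_\rho(t)=Z_\rho(t/\rho)$. The main theorem of Dachian~\cite{D} states that,
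as $\rho\to0$, the process $X_\rho$ converges weakly to $Z_0$ in the Skorohod
space $\mathcal D_0(\RR)$, and that $\rho\,\zeta_\rho$ and $\rho\,\xi_\rho$
converge to $\zeta_0$ and $\xi_0$ in law and with all their moments. The
analogous statement for Model~3 is proved in~\cite{DN}, and Dachian and
Yang~\cite{DY} treat Poisson observations with a vanishing jump. Gushchin,
Kordzakhia and Novikov~\cite{GKN} describe all translation invariant experiments
with independent increments, and give necessary and sufficient conditions for
weak convergence within that class. These convergence results are qualitative.
Rates for the approximation of a L\'evy process by a Wiener process are available
in the uniform metric on bounded intervals; see Koml\'os, Major and
Tusn\'ady~\cite{KMT}, Khoshnevisan~\cite{Kh}, and Fomichov, Gonz\'alez C\'azares
and Ivanovs~\cite{FGI}. However, we will see that no approximation in the uniform
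metric can give the true rate in Dachian's theorem.

Here we find this rate together with its constant: the Prokhorov distance between
$X_\rho$ and $Z_0$ is equivalent to $\sqrt\rho$. The coupling used in the proof
also matches the moments of both estimators within $O(\rho)$. Further, for every
positive likelihood ratio of L\'evy type we give upper and lower bounds on the
distance to $Z_0$ which differ only by an absolute factor, with no additional
assumption on the jumps. Finally, the distance between $G_\gamma$ and $Z_0$ is
shown to be equivalent to $\sqrt{2\gamma}\,\ln^{1/4}(1/\gamma)$.

The tools are classical. We use Skorohod's embedding, its stepwise form in the
spirit of Dubins (see the survey by Ob{\l}\'oj~\cite{Ob}), and the drawdown
formula of Taylor~\cite{Tay} and Lehoczky~\cite{Leh}. Compensated Poisson
processes were embedded in a Wiener process in~\cite{Kh}, and embeddings were
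combined with drawdowns by Meilijson~\cite{Mei}. Our contribution is to tune such
constructions until their error matches the obstruction created by the largest
jump.

Section~\ref{MR} contains the theorems and reduces them to five lemmas, whose
proofs occupy Section~\ref{PL}. Examples and the comparison with the uniform
metric are given in Section~\ref{EX}.

\section{Main results}
\label{MR}

All processes are taken right-continuous. The space $\mathcal D_0(\RR)$ of
c\`adl\`ag functions vanishing at infinity carries its usual metric
(see~\cite{IKh,DY})
$$
d(f,g)=\inf_\lambda\Bigl[\,\sup_t\bigl|f(t)-g(\lambda(t))\bigr|
+\sup_t|\lambda(t)-t|\Bigr],
$$
where $\lambda$ runs over the increasing homeomorphisms of $\RR$. For two
processes $X$ and $X'$, let $Q_\eps(X,X')$ be the infimum of
$\pb\{d(X,X')>\eps\}$ over all their couplings. By Strassen's theorem
(see~\cite[Section~11.6]{Dud}), the Prokhorov distance between their laws, which
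metrizes weak convergence, is
$$
\pi(X,X')=\inf\bigl\{\eps>0:\ Q_\eps(X,X')\leq\eps\bigr\}.
$$
The letters $c$ and $C$ stand for positive constants which may change from line
to line. They are absolute unless otherwise stated.

\begin{theorem}
\label{T1}
For $\rho$ small enough and $C\rho\ln(1/\rho)\leq\eps\leq1$,
\begin{equation}
\label{profile}
\Bigl|Q_\eps(X_\rho,Z_0)-\frac\rho\eps\Bigr|
\leq C\Bigl(\rho+\frac{\rho^2\ln(1/\rho)}{\eps^2}\Bigr),
\end{equation}
and
\begin{equation}
\label{prokh}
\sqrt\rho-C\rho\leq\pi(X_\rho,Z_0)\leq\sqrt\rho+C\rho\ln(1/\rho).
\end{equation}
Moreover, $X_\rho$ can be realized as a function of $Z_0$ in such a way that, for
every integer $k\geq1$,
\begin{equation}
\label{mom}
\eb\bigl|(\rho\,\zeta_\rho)^k-\zeta_0^k\bigr|
+\eb\bigl|(\rho\,\xi_\rho)^k-\xi_0^k\bigr|=O(\rho).
\end{equation}
\end{theorem}

We pass to the general case. A positive process $Z$ is a \emph{L\'evy likelihood
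ratio} if $\ln Z(t)$ and $\ln Z(-t)$, $t\geq0$, are versions of independent
L\'evy processes with $\eb Z^s(t)=e^{t\psi(s)}$ and
$\eb Z^s(-t)=e^{t\psi(1-s)}$ for $0\leq s\leq1$, where
\begin{equation}
\label{psi}
\psi(s)=\frac{\sigma^2}2\,s(s-1)+\int\bigl(e^{sx}-1-s(e^x-1)\bigr)\,\nu(dx).
\end{equation}
The L\'evy measure of the right half is $\nu_+=\nu$. That of the left half,
$\nu_-$, is the image of $e^x\nu(dx)$ under $x\mapsto-x$. The class is invariant
under $t\mapsto-t$ and contains the limits of Models 1--3. We fix the unit of
time by
\begin{equation}
\label{norm}
\sigma^2+4\int(e^{x/2}-1)^2\,\nu(dx)=1,
\end{equation}
which means that $\eb Z^{1/2}(t)=\eb Z_0^{1/2}(t)=e^{-|t|/8}$. Put
$N_\pm(x)=\nu_\pm\{y:|y|>x\}$ and $N=N_++N_-$. If $\nu\ne0$, the equation
\begin{equation}
\label{kappa}
\kappa=\int_0^1\frac{\min\bigl(1,N(x)\bigr)}{x+\kappa}\,dx
\end{equation}
has a unique positive root, since its right-hand side is positive, continuous and
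decreasing in $\kappa$. Clearly $\kappa<1$.

\begin{theorem}
\label{T2}
There are absolute constants $c,C>0$ such that every L\'evy likelihood ratio $Z$
satisfying~\eqref{norm}, with $\nu\neq0$, verifies
$$
c\,\kappa\leq\pi(Z,Z_0)\leq C\,\kappa.
$$
\end{theorem}

\begin{theorem}
\label{T3}
As $\gamma\to0$, we have
$\pi(G_\gamma,Z_0)\sim\sqrt{2\gamma}\,\ln^{1/4}(1/\gamma)$.
\end{theorem}

In all three theorems, the lower bounds remain true when $Z_0$ is replaced by any
process with continuous paths. The reason is the first of the following three
observations.

First, let $\Delta(f)$ be the largest absolute value of a jump of $f$. If $g$ is
continuous, then $d(f,g)\geq\Delta(f)/2$. So, for a continuous process $X'$,
\begin{equation}
\label{low}
Q_\eps(X,X')\geq\pb\{\Delta(X)>2\eps\}.
\end{equation}

Second, let $g$ be a bounded absolutely continuous function with $g(0)=0$,
possibly random but independent of $Z_0$. By the Cameron--Martin formula and
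Pinsker's inequality, the total variation distance between the laws of $Z_0e^g$
and $Z_0$ is at most $\eb\min(1,\|g'\|_{L^2})$. Coupling these two laws
maximally, we get
\begin{equation}
\label{CM}
Q_\eps(X,Z_0)\leq\pb\{d(X,Z_0e^g)>\eps\}+\eb\min\bigl(1,\|g'\|_{L^2}\bigr).
\end{equation}

Third, let us call \emph{$\eta$-clock} a random increasing homeomorphism
$\lambda$ of $\RR$ such that $\lambda(0)=0$ and
\begin{equation}
\label{clock}
|\lambda(t)-t|\leq C\eta\,(|t|+\Gamma)\ \text{ for all }t,
\qquad\pb\{\Gamma>u\}\leq Ce^{-u}\ \text{ for all }u>0,
\end{equation}
with some random variable $\Gamma$. Let $X$ be a L\'evy likelihood ratio with
$\eb X^{1/2}(t)\leq e^{-|t|/10}$. This holds under~\eqref{norm}. It also holds
for $X_\rho$ and $G_\gamma$ with small parameters, as their values of
$-\psi(1/2)$ are $\tanh(\rho/4)/(2\rho)$ and $(1-e^{-\gamma^2/8})/\gamma^2$.
For a small $\delta>0$, put
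$$
A=\lceil30\ln(1/\delta)\rceil,\qquad
\Omega_\delta=\Bigl\{\Gamma\leq A,\
\sup_{|t|\geq A-1}\max\bigl(X(t),Z_0(t)\bigr)\leq\delta\Bigr\}.
$$
On each half-line $X^{1/2}$ and $Z_0^{1/2}$ are supermartingales, so the maximal
inequality gives $\pb(\Omega_\delta^c)\leq C\delta^2$. On $\Omega_\delta$ we have
$|\lambda(t)-t|\leq C\eta A$ for $|t|\leq A$, and in all our applications this
bound is less than $1$. Extending $\lambda$ from $[-A,A]$ with slope one, we
obtain on $\Omega_\delta$, whenever $|g|\leq2$,
\begin{equation}
\label{trunc}
d(X,Z_0e^g)\leq\sup_{|t|\leq A}\bigl|X(t)-(Z_0e^g)(\lambda(t))\bigr|
+C(\eta A+\delta).
\end{equation}

We also put $S=\sup_\RR Z_0$. On each half-line $Z_0$ reaches a level $z\geq1$
with probability $1/z$, so that $\pb\{S>z\}=2/z-1/z^2$.

Theorem~\ref{T1} rests on the next two lemmas.

\begin{lemma}
\label{L1}
For $\rho$ small enough, a version of $X_\rho$ and a $\rho$-clock $\lambda$ can
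be constructed as functions of $Z_0$, so that
$$
\Bigl|\ln X_\rho(t)-B(\lambda(t))+\frac\rho2\sgn t\Bigr|\leq\frac\rho2+\rho^2
\quad\text{for all }t\in\RR.
$$
\end{lemma}

\begin{lemma}
\label{L2}
The version constructed in the proof of Lemma~\ref{L1} satisfies~\eqref{mom}.
\end{lemma}

To deduce the theorem, take $g(t)=-\frac\rho2\max\bigl(-1,\min(1,t)\bigr)$, so
that $\|g'\|_{L^2}\leq\rho$. By Lemma~\ref{L1}, the difference
$|X_\rho(t)-(Z_0e^g)(\lambda(t))|$ is at most $(\rho/2+2\rho^2)\,S$ when
$|\lambda(t)|\geq1$. Otherwise it is at most $2\rho S'$, where the variable
$S'=\max_{[-1,1]}Z_0$ is square integrable. Apply~\eqref{CM} and~\eqref{trunc}
with $\delta=\eta=\rho$. Writing $\eps'=\eps-C\rho\ln(1/\rho)$, we find
$$
Q_\eps(X_\rho,Z_0)\leq\frac{\rho+4\rho^2}{\eps'}+\frac{C\rho^2}{\eps'^2}+C\rho.
$$
This gives the upper bound in~\eqref{profile} as soon as $\eps'\geq\eps/2$.

On the other hand, $X_\rho$ decreases between its jumps and is multiplied by
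$e^\rho$ at each of them. Hence $\Delta(X_\rho)=(1-e^{-\rho})\sup X_\rho$. Each
half of $X_\rho$ is a martingale tending to zero, and it is bounded by $ze^\rho$
up to its first passage above $z\geq1$. By optional stopping, this passage occurs
with probability at least $p=e^{-\rho}/z$. Taking $z=2\eps/(1-e^{-\rho})$ and
using~\eqref{low}, we get
$$
Q_\eps(X_\rho,Z_0)\geq2p-p^2\geq\frac\rho\eps-\frac{C\rho^2}{\eps^2}.
$$
So~\eqref{profile} holds. To obtain~\eqref{prokh}, use the last two displays with
$\eps=\sqrt\rho+K\rho\ln(1/\rho)$ and $\eps=\sqrt\rho-K\rho$ respectively, where
$K$ is a large constant.

In view of~\eqref{low}, Theorem~\ref{T2} follows from the two lemmas below, in
which $Z$ is as in that theorem.

\begin{lemma}
\label{L3}
We have $Q_{C\kappa}(Z,Z_0)\leq C\kappa$.
\end{lemma}

\begin{lemma}
\label{L4}
We have $\pb\{\Delta(Z)>c\kappa\}\geq c\kappa$.
\end{lemma}

Finally, Theorem~\ref{T3} is obtained by taking $u$ on either side of $1$ in the
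following statement.

\begin{lemma}
\label{L5}
Let $b=2\gamma\sqrt{\ln(1/\gamma)}$ and $\eps=u\sqrt b$ with a fixed $u>0$. As
$\gamma\to0$, both $Q_\eps(G_\gamma,Z_0)$ and $\pb\{\Delta(G_\gamma)>2\eps\}$ are
equivalent to $b/\eps$.
\end{lemma}

\section{Proofs of the lemmas}
\label{PL}

Each of our couplings is built separately on the two half-lines, out of i.i.d.\
cycles. The $i$-th cycle lasts $\theta_i$ for the process to be approximated and
$\tau_i$ for $B$. We write $\Theta_n=\theta_1+\dots+\theta_n$ and
$T_n=\tau_1+\dots+\tau_n$, empty sums being zero. The following auxiliary result
provides the clocks.

\begin{lemma}
\label{L6}
Fix $a\in\left]0,1\right[$ and let $0<r\leq\eta\leq1$. Suppose that each of the
sequences $(\theta_i)$ and $(\tau_i)$ is positive and i.i.d., with
$$
\eb e^{a\theta_1/r^2}\leq2,\quad\eb e^{a\tau_1/r^2}\leq2,\quad
\eb\theta_1\geq ar^2,\quad|\eb\theta_1-\eb\tau_1|\leq\eta r^2/a.
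$$
Let $\lambda$ be an increasing homeomorphism of $\RR_+$ such that
$T_{n-1}\leq\lambda(\Theta_n)\leq T_n$ for all $n\geq1$. If $r\leq r_0(a)$,
then~\eqref{clock} holds on $\RR_+$, with $C$ depending on $a$ only.
\end{lemma}

Indeed, for an integer $k\geq1$ put $n=\lceil2k/(ar^2)\rceil$. The maximal form
of Bernstein's inequality reads
$$
\pb\Bigl\{\max_{j\leq n}|\Theta_j-j\,\eb\theta_1|>xr^2\Bigr\}
\leq2\exp\bigl(-c(a)\min(x^2/n,x)\bigr),
$$
and the same is true for $T_j$. Take $x=Kk/r$, with $K=K(a)$ so large that both
probabilities are at most $2e^{-k}$. Outside these two events,
$\Theta_n\geq2k-Kkr>k$ provided $r<1/K$. Every $t\leq k$ then belongs to some
$[\Theta_{j-1},\Theta_j]$ with $j\leq n$, and $\lambda(t)\in[T_{j-2},T_j]$.
Therefore
$$
|\lambda(t)-t|\leq2Kkr+n\,|\eb\theta_1-\eb\tau_1|+\eb\theta_1+2\,\eb\tau_1
\leq C\eta k.
$$
Let $\Gamma$ be the smallest positive integer such that the exceptional events
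occur for no $k\geq\Gamma$. Then $\pb\{\Gamma>u\}\leq Ce^{-u}$, and the choice
$k=\max(\Gamma,\lceil t\rceil)$ gives~\eqref{clock}.

\bigskip\bigskip

We begin with Lemma~\ref{L1}. We use the following fact~\cite{Tay,Leh}: if
$W(t)+\mu t$ is stopped when it first lies $\rho$ below its running maximum, then
this maximum is exponential with mean $(e^{2\mu\rho}-1)/(2\mu)$.

On $\RR_+$, define
$$
T_i=\inf\Bigl\{t>T_{i-1}:\ B(t)-\min_{[T_{i-1},t]}B=\rho\Bigr\},\qquad
H_i=B(T_{i-1})-\min_{[T_{i-1},T_i]}B.
$$
The cycles are i.i.d.\ by the strong Markov property. The above fact, applied to
$-B$, shows that $H_i$ is exponential with mean $e^\rho-1$. So, with
$\theta_i=\rho H_i$, the points $\Theta_i$ are distributed as the jump times of
$\Pi_+(t/\rho)$, and we may put
$$
\ln X_\rho(t)=\rho\,\#\{i\geq1:\Theta_i\leq t\}-t/\rho.
$$
Then $\ln X_\rho(\Theta_n)=\sum_{i\leq n}(\rho-H_i)=B(T_n)$ for all $n$.

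Inside the $i$-th cycle we let $\ln X_\rho$ follow the running minimum of $B$.
For $0\leq u\leq\tau_i$, set
$$
h(u)=B(T_{i-1})-\min_{[T_{i-1},T_{i-1}+u]}B,\qquad
\tilde h(u)=(1-w)\,h(u)+w\,H_i\,u/\tau_i,
$$
where $w=\min(1,\rho^2/H_i)$. The function $\tilde h$ is an increasing
homeomorphism of $[0,\tau_i]$ onto $[0,H_i]$, and $|\tilde h-h|\leq\rho^2$. For
$t=\Theta_{i-1}+\rho\,\tilde h(u)$, put $\lambda(t)=T_{i-1}+u$. If $u<\tau_i$,
then
$$
\ln X_\rho(t)=B(T_{i-1})-\tilde h(u)\quad\text{and}\quad
0\leq B(\lambda(t))-B(T_{i-1})+h(u)<\rho.
$$
Thus $-\rho^2\leq B(\lambda(t))-\ln X_\rho(t)\leq\rho+\rho^2$, which is the
required inequality on $\RR_+$.

Over a time interval of length $\rho^2$, the increment of $B$ exceeds $\rho$ with
probability at least $c$. Hence $\pb\{\tau_1>j\rho^2\}\leq(1-c)^j$. By Wald's
identity, $\eb\tau_1=-2\,\eb B(\tau_1)=2(e^\rho-1-\rho)$, while
$\eb\theta_1=\rho\,(e^\rho-1)$. Both equal $\rho^2+O(\rho^3)$, and so
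Lemma~\ref{L6} applies with $r=\eta=\rho$.

For the left half, apply the same construction to $B(-t)$, $t\geq0$, with maxima
in place of minima. A cycle now ends when the path lies $\rho$ below its maximum
over the cycle. The rise $H_i$ of this maximum is exponential with mean
$1-e^{-\rho}$, so the points $\Theta_i$ are distributed as the jump times of
$\Pi_-(t/\rho)$. We obtain
$-\rho^2\leq\ln X_\rho-B\circ\lambda\leq\rho+\rho^2$ on $\RR_-$. The means
$\eb\tau_1=2(e^{-\rho}-1+\rho)$ and $\eb\theta_1=\rho\,(1-e^{-\rho})$ are again
$\rho^2+O(\rho^3)$. This establishes Lemma~\ref{L1}.

\bigskip\bigskip

Next comes Lemma~\ref{L2}. Here $\|\cdot\|_p$ is the norm of $L^p(\pb)$,
$p\geq2$. The constants, and the required smallness of $\rho$, may depend on $k$
and $p$. By~\cite[Theorem~1]{D}, all the moments of $\rho\,\zeta_\rho$ and of
$\xi'=\rho\,\xi_\rho$ stay bounded as $\rho\to0$.

Since $|\ln X_\rho-B\circ\lambda|\leq2\rho$, we have
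$B(\lambda(\xi'))\geq\sup B-4\rho$. Hence, if $t$ lies between $\xi_0$ and
$\lambda(\xi')$, the suprema of $B$ to the left and to the right of $t$ differ by
at most $4\rho$. Suppose $t\geq0$, the other case being symmetric. The variable
$\sup_{s\geq t}B(s)-B(t)$ is standard exponential and independent of
$y=\sup_{s\leq t}B(s)-B(t)$. As $y\geq\max(0,-B(t))$, the probability of the
above event is at most
$$
C\rho\,\eb e^{-y}\leq C\rho\,\eb Z_0^{1/2}(t)=C\rho\,e^{-|t|/8}.
$$
Integrating against $k|t|^{k-1}dt$ gives
$\eb|\lambda(\xi')^k-\xi_0^k|\leq C\rho$. Moreover,
$\|\lambda(\xi')-\xi'\|_p\leq C\rho$ by~\eqref{clock}. With H\"older's
inequality, this settles the case of $\xi_\rho$.

For $m\in\{0,1\}$, put $F_m=\int_\RR t^m\bigl(X_\rho(t)-Z_0(t)\bigr)\,dt$. Then
$$
\rho\,\zeta_\rho-\zeta_0=\frac{F_1-\rho\,\zeta_\rho F_0}{S}\cdot
\frac S{\int_\RR Z_0}\,.
$$
On $\{\xi_0\in[j,j+1]\}$, the last factor does not exceed the exponential of the
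oscillation of $B$ on $[j,j+1]$. Since $\pb\{|\xi_0|\geq u\}\leq2e^{-u/8}$ by the
maximal inequality, this factor has finite moments of all orders. So it suffices
to show that $\|F_m/S\|_p\leq C\rho$. We treat the integral over $\RR_+$; the
argument on $\RR_-$ is the same.

Put $s_i=i\rho^2$, $U_i=Z_0(T_{i-1})=X_\rho(\Theta_{i-1})$ and
$S_i=\max_{j\leq i}U_j$. Then $1\leq S_i\leq S$ and
\begin{equation}
\label{Ui}
\eb(U_i/S_i)^p\leq\eb\min(1,U_i)\leq\eb U_i^{1/2}
=\bigl(\cosh(\rho/2)\bigr)^{1-i}\leq Ce^{-cs_i}.
\end{equation}
With $D_i=\theta_i-\tau_i-\eb(\theta_i-\tau_i)$, define $R_i$ by
$$
\int_{\Theta_{i-1}}^{\Theta_i}t^mX_\rho(t)\,dt
-\int_{T_{i-1}}^{T_i}t^mZ_0(t)\,dt=U_i\,(s_i^mD_i+R_i).
$$
On the respective intervals, $|\ln(X_\rho/U_i)|$ and $|\ln(Z_0/U_i)|$ are at most
$H_i+\rho$, and the maximum of $|t-s_i|$ has $L^p$ norm at most $C\rho\,(1+s_i)$.
Also $\|\theta_i\|_p+\|\tau_i\|_p\leq C\rho^2$ and
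$|\eb(\theta_i-\tau_i)|\leq C\rho^3$. Consequently
$\|R_i\|_p\leq C\rho^3(1+s_i)$ for every $p$. By~\eqref{Ui} and H\"older's
inequality, $\|S^{-1}\sum_iU_i|R_i|\,\|_p\leq C\rho$.

Further, $\mathcal M_n=\sum_{i\leq n}(U_i/S_i)\,s_i^mD_i$ is a martingale. The
inequalities of Burkholder and Minkowski yield
$$
\bigl\|\sup_n|\mathcal M_n|\bigr\|_p^2\leq C\rho^4\sum_is_i^{2m}e^{-cs_i}
\leq C\rho^2.
$$
As $S_i$ is nondecreasing, summation by parts gives
$\bigl|\sum_{i\leq n}U_is_i^mD_i\bigr|\leq2S\sup_j|\mathcal M_j|$. This completes
the proof of Lemma~\ref{L2}.

\bigskip\bigskip

For Lemmas~\ref{L3} and~\ref{L4} we need one more auxiliary result. For integers
$j\geq0$, let $M_j$ and $m_j$ be the maximum and the minimum of $Z_0$ on
$[j-1,j+2]\cap\RR_+$, and let $n(a)=\#\{j\geq0:\ a\,m_j>1\}$.

\begin{lemma}
\label{L7}
For all $a>0$,
$$
\sum_{j\geq0}\pb\{aM_j>1\}\leq C\ln(1+a),\qquad
\eb\min\bigl(n(a),1+\ln(1+a)\bigr)\geq c\ln(1+a).
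$$
\end{lemma}

After any finite stopping time, with a fixed positive probability, $Z_0$ stays
above half of its current value during four units of time. So $\pb\{aM_j>1\}$ is
at most $C$ times the expected time spent by $Z_0$ above $1/(2a)$ during
$[j-1,j+6]\cap\RR_+$. The expected occupation density of $B$ on $\RR_+$ is
$2\min(1,e^{-y})$. Hence the sum is at most
$C\int_{-\ln2a}^\infty\min(1,e^{-y})\,dy\leq C\ln(1+a)$.

The same remark, used at the first time when $Z_0\geq2/a$, gives
$\pb\{n(a)\geq1\}\geq c\min(1,a)$. This proves the second inequality for bounded
$a$. For large $a$, we have $B>-\ln a$ on $[0,\ln a]$ with probability at least
$1/2$, and then $n(a)\geq\ln a-2$. Lemma~\ref{L7} follows.

\bigskip\bigskip

We now prove Lemma~\ref{L3}. We may assume that $\kappa\leq\kappa_0$, where
$\kappa_0$ is a small absolute constant. Put
$$
\delta=\kappa,\qquad\eta=\kappa/\ln(1/\kappa),\qquad r=2\kappa^2,\qquad
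\bar x=\min(1,|x|),
$$
so that $r\leq\eta$ and $\eta A\leq C\kappa$. We describe the construction on
$\RR_+$. It is carried out independently on $\RR_-$, with $\nu_+$ and $\nu_-$
exchanged.

We first separate the largest jumps, up to total rate one. Let
$x_*=\inf\{x>0:N_+(x)\leq1\}$. Let $\nu''$ be the restriction of $\nu$ to
$\{|y|>x_*\}$ plus a fraction of its restriction to $\{|y|=x_*\}$, chosen so that
$\nu''\{|y|>x\}=\min(1,N_+(x))$ for all $x>0$. By Fubini's theorem
and~\eqref{kappa},
\begin{equation}
\label{K}
K_+:=\int\ln(1+\bar x/\kappa)\,\nu''(dx)
=\int_0^1\frac{\min(1,N_+(x))}{x+\kappa}\,dx\leq\kappa.
\end{equation}
In particular $\ln(1+\bar x_*/\kappa)\leq\kappa$, whence $x_*\leq r$. Thus
$\nu'=\nu-\nu''$ is carried by $[-r,r]$. By concavity,
$\ln(1+\bar x/\kappa)\geq\bar x\ln(1/\kappa)$, and so
$\int\bar x\,\nu''(dx)\leq\eta$. The same bound for the left half gives
$\int_{x>1}e^x\,\nu(dx)=\nu_-\{x<-1\}\leq\eta$. Therefore
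\begin{equation}
\label{big}
\int(e^{x/2}-1)^2\,\nu''(dx)\leq\int|e^x-1|\,\nu''(dx)\leq C\eta.
\end{equation}

We can write
$$
\ln Z(t)=L(t)+J(t)-qt,\qquad q=\int(e^x-1)\,\nu''(dx)=O(\eta).
$$
Here $J$ is a compound Poisson process with L\'evy measure $\nu''$, and $L$ is an
independent L\'evy process whose exponent is~\eqref{psi} with $\nu'$ in place of
$\nu$. The process $e^L$ is a martingale, and
$$
\mu=\eb L(1)=-\frac{\sigma^2}2-\int(e^x-1-x)\,\nu'(dx),\qquad
v=\operatorname{Var}L(1)=\sigma^2+\int x^2\,\nu'(dx).
$$
By~\eqref{norm}, \eqref{big} and Taylor's formula on $[-r,r]$, both $-2\mu$ and
$v$ equal $1+O(\eta)$. If $V(t)$ denotes the total variation of $J$ on $[0,t]$,
then
\begin{equation}
\label{V}
\pb\{V(A)>1\}\leq\eb\min\bigl(1,V(A)\bigr)\leq A\int\bar x\,\nu''(dx)
\leq C\kappa.
\end{equation}

Next we embed $L$ in $B$. Let $\theta$ and $\theta'$ be the first times when
$|L|\geq r$ and $|L|\geq2r$ respectively. For $t=64r^2$, optional stopping of the
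martingale $(L(s)-\mu s)^2-vs$ gives
$$
vt\,\pb\{\theta'>t\}\leq(3r+|\mu|t)^2\leq16r^2,
$$
so that $\pb\{\theta'>t\}\leq1/2$. By the Markov property,
$\pb\{\theta>64jr^2\}\leq2^{-j}$. We have $r\leq|L(\theta)|\leq2r$ and
$\eb e^{L(\theta)}=1$. Thus Wald's identity yields
$$
-\mu\,\eb\theta=\eb\bigl(e^{L(\theta)}-1-L(\theta)\bigr)\geq r^2/3.
$$
As in Skorohod's embedding, the law of $e^{L(\theta)}$ is a mixture of two-point
laws of mean one. Since $e^B$ is a continuous martingale, there is a random
subinterval of $[-2r,2r]$, independent of $B$, whose exit time $\tau>0$ is such
that $B(\tau)$ has the law of $L(\theta)$. The variable $\tau/r^2$ has uniformly
exponential tails, and
$\eb\tau=-2\,\eb L(\theta)=(1+O(\eta))\,\eb\theta$.

Couple the two stopped paths so that their terminal values coincide, and
concatenate independent copies of this pair. By the strong Markov property, we
get versions of $L$ and $B$. Let $\lambda$ be piecewise linear with
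$\lambda(\Theta_n)=T_n$. It is an $\eta$-clock by Lemma~\ref{L6}, and
\begin{equation}
\label{LB}
|L(t)-B(\lambda(t))|\leq3r\quad\text{for all }t\geq0.
\end{equation}
We take $J$ independent of $(L,B,\lambda)$.

It remains to absorb $J(t)-qt$. With the convention $J(s)=0$ for $s<0$, put
$$
g(t)=\int_{t-1}^tJ\bigl(\min(s,A)\bigr)\,ds-q\min(t,A+1),\qquad t\geq0.
$$
Then $\|g'\|_{L^2(\RR_+)}\leq V(A)+|q|\sqrt{A+1}$. So, by~\eqref{V}, the last
term of~\eqref{CM} is at most $C\kappa$. Let $V_j$ be the sum of $\bar x$ over
the jumps $x$ of $J$ occurring in $[j-2,j+2]$. On
$\Omega_\kappa\cap\{V(A)\leq1\}$ we have $|g|\leq2$ and, for
$t\in[j,j+1]\subset[0,A]$,
$$
\bigl|\ln Z(t)-(B+g)(\lambda(t))\bigr|\leq3r+|q|\,|\lambda(t)-t|+\min(1,V_j)
\leq C\kappa^2+\min(1,V_j).
$$
Consequently,
$$
\bigl|Z(t)-(Z_0e^g)(\lambda(t))\bigr|\leq C\,(\kappa^2S+V_jM_j).
$$
Now $\pb\{\kappa^2S>\kappa\}\leq2\kappa$. Each $V_j$ is independent of $Z_0$ and
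stochastically dominated by $V_2$. Using Lemma~\ref{L7}, the subadditivity of
$a\mapsto\ln(1+a)$ and~\eqref{K}, we get
$$
\sum_{j\geq0}\pb\{V_jM_j>\kappa\}\leq C\,\eb\ln(1+V_2/\kappa)\leq4CK_+
\leq4C\kappa.
$$
The same bounds hold on $\RR_-$. Inserting them in~\eqref{trunc} and~\eqref{CM}
yields Lemma~\ref{L3}.

\bigskip\bigskip

We turn to Lemma~\ref{L4}. Suppose first that $\kappa\leq\kappa_0$, and keep the
above construction. Let $K_-$ be the analogue of $K_+$ for the left half.
By~\eqref{kappa}, $K_++K_-\geq\kappa$, so by symmetry we may assume that
$K_+\geq\kappa/2$.

A jump $x$ of $J$ at a time $s\in[j,j+1[$ will be called \emph{marked} if
$\bar x\,m_j>\kappa$. Given $(L,B,\lambda)$, the marked jumps form a Poisson
process. Let $\Lambda(s)$ be their conditional mean number up to time $s$, so
that
$$
\Lambda(\infty)=\int n(\bar x/\kappa)\,\nu''(dx).
$$
Let $\Omega'$ be the event that $|\lambda(t)-t|\leq1$ on $[0,A]$ and
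$Z_0\leq\kappa$ on $[A,\infty[$. It depends only on $(B,\lambda)$ and has
probability at least $1-C\kappa^2$. On $\Omega'$, all the marked jumps occur
before $A$. If one of them occurs at a time $s$ with $V(s-)\leq1$,
then~\eqref{LB} gives $Z(s-)\geq e^{-2}m_j$. Since $|e^x-1|\geq\bar x/2$, it
follows that $\Delta(Z)>\kappa/15$.

Apply Mecke's formula (see~\cite[Theorem~4.1]{LP}) to the first marked jump. On
$\Omega'$, the conditional probability that $\Delta(Z)>\kappa/15$ is at least
$$
\int_0^A\pb\bigl\{\text{no marked jump before }s,\ V(s-)\leq1
\bigm|L,B,\lambda\bigr\}\,d\Lambda(s).
$$
By~\eqref{V}, the integrand is at least $\max\bigl(0,1/2-\Lambda(s)\bigr)$. So
the integral is at least $\min\bigl(1,\Lambda(\infty)\bigr)/8$. Now consider
$$
\Lambda'=\int\min\bigl(n(\bar x/\kappa),1+\ln(1+\bar x/\kappa)\bigr)\,\nu''(dx).
$$
We have $\Lambda'\leq\Lambda(\infty)$ and $\Lambda'\leq\nu''(\RR)+K_+\leq2$,
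whence $\min\bigl(1,\Lambda(\infty)\bigr)\geq\Lambda'/2$. By Lemma~\ref{L7},
$\eb\Lambda'\geq cK_+$. Therefore, if $\kappa_0$ is small enough,
$$
\pb\{\Delta(Z)>\kappa/15\}\geq cK_+-C\kappa^2\geq c\kappa/4.
$$

Suppose now that $\kappa>\kappa_0$, and put $x_0=\kappa_0^2/2$.
By~\eqref{kappa}, $\kappa^2\leq x_0+N(x_0)$, so we may assume that
$N_+(x_0)\geq x_0/2$. By independent thinning, mark some of the jumps of $\ln Z$
of absolute value greater than $x_0$, at rate exactly $x_0/2$. By~\eqref{norm},
$$
\pb\{Z(s)<1/4\}\leq4\,\eb\bigl(1-Z^{1/2}(s)\bigr)^2=8(1-e^{-s/8})\leq s.
$$
Hence the first marked jump occurs at a time $s$ with $Z(s-)\geq1/4$ with
probability at least $\frac{x_0}2\int_0^{1/4}(1-2s)\,ds\geq x_0/16$. In that case
$\Delta(Z)>x_0/8$. As $\kappa<1$ and $x_0$ is an absolute constant,
Lemma~\ref{L4} is established.

\bigskip\bigskip

The last proof is that of Lemma~\ref{L5}. The idea is to embed each jump along an
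almost monotone piece of $B$, and to place the jump at mid-height of this piece.

Let $Y\sim\mathcal N(-\gamma^2/2,\gamma^2)$, and let $\bar\Phi$ be the standard
normal tail function. For integers $k\geq0$,
$$
\eb\bigl(e^Y\bigm|\pm Y>k\gamma\bigr)=e^{\pm y_k},\qquad
y_k=\ln\frac{\bar\Phi(k-\gamma/2)}{\bar\Phi(k+\gamma/2)}\,.
$$
The normal hazard rate at $x$ is at most $1+\max(x,0)$, and so
$k\gamma<y_k\leq(k+2)\gamma$.

Run $B$ until it hits $y_0$ or $-y_0$. As $e^B$ is a martingale, the first case
has probability $\pb\{Y>0\}$. From the position $y_k$ we continue as follows.
Consider the conditional law, given $Y>k\gamma$, of the variable equal to $Y$ if
$Y\leq(k+1)\gamma$ and to $y_{k+1}$ otherwise. The exponential of this variable
has mean $e^{y_k}$. So this law can be embedded, as above, by the exit time from
a random subinterval of $[k\gamma,(k+3)\gamma]$. We stop there, unless the exit
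point is $y_{k+1}$. From $-y_k$ we proceed in the mirror way.

This procedure ends at a time $\tau$ such that $B(\tau)$ has the law of $Y$.
Before $\tau$, the path never falls by more than $4\gamma$ if $B(\tau)>0$, and
never rises by more than $4\gamma$ if $B(\tau)<0$. In a time interval of length
$\gamma^2$, the process $B$ both rises and falls by $5\gamma$ with probability at
least $c$. Hence $\tau/\gamma^2$ has uniformly exponential tails, and
$\eb\tau=-2\,\eb Y=\gamma^2$.

Repeat the procedure, and put $Y_i=B(T_i)-B(T_{i-1})$. Take i.i.d.\ exponential
variables $\theta_i$ of mean $\gamma^2$, independent of the rest, and put
$\ln G_\gamma(t)=\sum_{\Theta_i\leq t}Y_i$. Let $\lambda$ be the piecewise linear
map which sends $\Theta_i$ to the first time of the $i$-th cycle when
$B=B(T_{i-1})+Y_i/2$. We do the same on $\RR_-$. By Lemma~\ref{L6}, $\lambda$ is
a $\gamma$-clock. Since the cycles are almost monotone,
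\begin{equation}
\label{GB}
|\ln G_\gamma(t)-B(\lambda(t))|\leq|Y_i|/2+4\gamma
\quad\text{if }\lambda(t)\in[T_{i-1},T_i].
\end{equation}

Take $\delta=\eta=\gamma$ and $n=\lceil2A/\gamma^2\rceil$. Outside an event of
probability $O(\gamma^2)$, the event $\Omega_\gamma$ occurs and, on both
half-lines, $\Theta_n>A$ and $\max_{i\leq n}|Y_i|\leq\sqrt\gamma$. Fix
$\alpha\in\left]0,1\right[$, and note that $\gamma=o(b)$. By~\eqref{GB}, on the
cycles $i\leq n$ with $|Y_i|\leq(1+\alpha)b$ we have
$$
|G_\gamma-Z_0\circ\lambda|\leq\bigl(1+\alpha+o(1)\bigr)\,bS/2.
$$
On the other cycles $i\leq n$ of $\RR_+$ (and similarly of $\RR_-$), this
difference is at most
$$
2\sum_{i\leq n}Z_0(T_{i-1})\,|Y_i|\,\mathbf 1_{\{|Y_i|>(1+\alpha)b\}}.
$$
Since $\eb Z_0(T_{i-1})=1$, the mean of this sum is
$O\bigl(n\gamma^{1+2(1+\alpha)^2}\bigr)=O(\gamma)$. So~\eqref{trunc} with $g=0$
and Markov's inequality give
$$
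Q_\eps(G_\gamma,Z_0)\leq\bigl(1+\alpha+o(1)\bigr)\,b/\eps.
$$

For the opposite bound, put $z=2\eps/\bigl((1-\alpha)^2b\bigr)$, which is of
order $b^{-1/2}$. Outside the same exceptional event,~\eqref{GB} shows that
$\sup G_\gamma=(1+o(1))\,S$. Thus $\pb\{\sup G_\gamma>z\}\sim2/z$. On either
half-line, consider the time interval of length $\gamma^\alpha$ which follows the
first passage above $z$. The mean number of jumps of $\ln G_\gamma$ larger than
$(1-\alpha)b$ in this interval is
$$
\gamma^{\alpha-2+2(1-\alpha)^2+o(1)}\to\infty.
$$
By Kolmogorov's inequality, $G_\gamma$ stays above $(1-\alpha)z$ there with
conditional probability tending to one. So, with conditional probability tending
to one, $G_\gamma$ has a jump larger than $(1-\alpha)^2zb=2\eps$. Hence
$$
\pb\{\Delta(G_\gamma)>2\eps\}\geq\bigl((1-\alpha)^2-o(1)\bigr)\,b/\eps.
$$
Using~\eqref{low} and letting $\alpha\to0$, we obtain Lemma~\ref{L5}.

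\section{Examples}
\label{EX}

Let $\beta=\int_0^1\min(1,N(x))\,dx$. Equation~\eqref{kappa} gives
$\beta/2\leq\kappa\leq\sqrt\beta$. So Theorem~\ref{T2} contains the qualitative
criterion: L\'evy likelihood ratios normalized by~\eqref{norm} converge to $Z_0$
in $\mathcal D_0(\RR)$ if and only if $N(x)\to0$ for every $x>0$. The rate
depends on the way in which the jumps disappear.

Consider Model~3, normalized by~\eqref{norm}, with $\ln f$ Lipschitz. This covers
the Laplace, logistic and Student noises, and the constants now depend on $f$.
The jumps are bounded by $C\gamma$, whence $\kappa\leq C\sqrt\gamma$. The total
mass of $\nu$ is of order $\gamma^{-2}$, so for $c$ small the jumps below
$c\gamma$ contribute at most $1/2$ to~\eqref{norm}. Thus $N(c\gamma)\geq1$ for
small $\gamma$, and $\kappa\geq\ln(1+c\gamma/\kappa)$. The distance to $Z_0$ is
therefore of exact order $\sqrt\gamma$. By Theorem~\ref{T3}, the convergence is
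slower for Gaussian noise than for any of these.

Consider next a Brownian likelihood ratio perturbed by rare jumps: $\nu$ is a
mass $p$ at the point $1$, and $\sigma$ is given by~\eqref{norm}. For small $p$,
equation~\eqref{kappa} becomes $\kappa=(1+e)\,p\ln(1+1/\kappa)$. The distance is
then of exact order $p\ln(1/p)$.

Finally, let us show that the time change is indispensable in Theorem~\ref{T1}.
Put $\ell=\ln(1/\rho)$, $u=\rho\ell/2$ and $h=\rho u$. An increment of $B$ over a
time $h$ is less than $-2u$ with probability at least
$\bar\Phi(\sqrt{2\ell})\geq c\rho/\sqrt\ell$. So, with probability tending to
one, this happens for at least one of $\lfloor1/h\rfloor$ consecutive increments.
Apply this after the first passage of $Z_0$ at the level $u^{-1/2}$. With
probability at least $c\sqrt u$, there is $t>0$ such that
$Z_0(t)\geq u^{-1/2}/2$ and $Z_0(t+h)\leq e^{-2u}Z_0(t)$. But
$X_\rho(t+h)\geq e^{-u}X_\rho(t)$ always holds. On this event, therefore,
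$$
2\sup|X_\rho-Z_0|\geq(e^{-u}-e^{-2u})\,Z_0(t)\geq\sqrt u/4.
$$
Thus, in every coupling, the uniform distance exceeds $c\sqrt{\rho\ln(1/\rho)}$
with probability at least $c\sqrt{\rho\ln(1/\rho)}$. In particular, a uniform
strong approximation such as that of~\cite{KMT} cannot give the rate $\sqrt\rho$.

\end{document}
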